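\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}

\begin{document}

\begin{frontmatter}

\title{A single test statistic for $L_2$-norm posterior contraction\\ in Gaussian models with unknown variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jeong (2025) obtained $L_2$-norm posterior contraction in Gaussian models with unknown variance from a test of the true parameter against a small ball of alternatives. That construction divides the parameter space into four regions and analyzes a separate test on each. We show that one statistic, a linear form plus a multiple of an $L_1$-norm, handles all alternatives, and that one elementary tail bound controls both errors. The proof is short and self-contained. It also doubles the radius of the ball and makes the constant in the exponent explicit. We deduce the global test and the contraction theorems under their original assumptions, and we extend the local test to symmetric sub-Gaussian errors.
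\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider an observation $y\in\mathbb R^n$ with distribution
\begin{align}
y\sim \mathrm N_n(\mu_0,\sigma_0^2I_n),
\label{eqn:model}
\end{align}
where $\mu_0\in\mathbb R^n$ and $\sigma_0>0$ are both unknown and may both change with $n$. Fixed-design regression with Gaussian errors, whether sparse or nonparametric, has this form. The question is how fast a posterior distribution concentrates around $(\mu_0,\sigma_0)$ in the $L_2$-sense.

The theory of \citet{ggv2000} and \citet{gv2007} reduces this question to prior mass and entropy calculations, provided that the truth can be tested against a small distant ball with exponentially small errors. For known variance, the likelihood ratio test has this property \citep{birge2006}. Tests for unknown variance appear in \citet[Lemma~8.27]{gv2017}, \citet[Proposition~S2]{naulet2018}, and \citet[Appendix~B]{salomond2018}. The closest work to ours is \citet{jeong2025}, whose Theorem~1 bounds both errors by $e^{-Kn\epsilon^2/\sigma_0^2}$ at separation $\epsilon<\sigma_0$, with $K$ universal. This bound does not involve the variance of the alternative, and it scales correctly with $\sigma_0$. It therefore accommodates untruncated priors on the variance and a noise level that depends on $n$. Its proof selects one of four tests, according to the size of the alternative variance and the relative sizes of the changes in mean and in scale.

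The purpose of this note is to prove Jeong's theorem more simply. We start from two statistics that already occur in his proof: the linear statistic of the known-variance problem and a sum of absolute residuals. Instead of choosing between them, we add them, with weights and a centering under which both terms move in the same direction. The sum is Lipschitz in each coordinate, which gives both its stability over a ball and its concentration. Section~\ref{sec:main} contains this argument and the passage to posterior contraction. Section~\ref{sec:app} treats independent priors and non-Gaussian errors, and Section~\ref{sec:disc} interprets the construction.

\section{Main results}
\label{sec:main}

Write $\theta=(\mu,\sigma)$ and $\theta_j=(\mu_j,\sigma_j)$ for points of $\mathbb R^n\times(0,\infty)$. The law $\mathrm N_n(\mu,\sigma^2I_n)$, its density, and its expectation are denoted by $P_\theta$, $p_\theta$, and $\E_\theta$. Throughout this section, $z\sim\mathrm N_n(0,I_n)$. The metric of interest is given by
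\begin{align}
d^2(\theta,\theta_1)=n^{-1}\lVert\mu-\mu_1\rVert_2^2+(\sigma-\sigma_1)^2
=n^{-1}\E\lVert(\mu+\sigma z)-(\mu_1+\sigma_1z)\rVert_2^2.
\label{eqn:metric}
\end{align}
The following statement contains Theorem~1 of \citet{jeong2025}, in which the radius is $\epsilon/6$ and $K$ is unspecified.

\begin{theorem}[Local test]
\label{thm:local}
Let $K=1/3000$. If $n\ge1$, $0<\epsilon\le\sigma_0$, and $d(\theta_1,\theta_0)\ge\epsilon$, then some test $\varphi_n$ with values in $\{0,1\}$ satisfies
\begin{align*}
\E_{\theta_0}\varphi_n\le e^{-Kn\epsilon^2/\sigma_0^2},\qquad
\sup_{\theta:\,d(\theta,\theta_1)\le\epsilon/3}\E_\theta(1-\varphi_n)\le e^{-Kn\epsilon^2/\sigma_0^2}.
\end{align*}
\end{theorem}

\begin{proof}
Put $a=\mu_1-\mu_0$, $b=\sigma_1-\sigma_0$, and $r=d(\theta_1,\theta_0)$, so that $\lVert a\rVert_2^2+nb^2=nr^2$. Let $c$ be the mean vector of whichever of $\theta_0,\theta_1$ has the smaller variance (either one in a tie). Define
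\begin{align*}
S(y)=a^Ty+b\lVert y-c\rVert_1,\qquad
\varphi_n=\mathbf 1\{S(y)>\E_{\theta_0}S+nr^2/8\}.
\end{align*}
Then $S(y)=\sum_if_i(y_i)$, where $f_i(x)=a_ix+b|x-c_i|$ is Lipschitz with constant $L_i=|a_i|+|b|$, and $\sum_iL_i^2\le2nr^2$.

{\it The mean of $S$.} For $v\in\mathbb R^n$ and $\sigma>0$, the symmetry of $z$ and the triangle inequality give
\begin{align*}
\E\lVert v+\sigma z\rVert_1=\tfrac12\E\big(\lVert\sigma z+v\rVert_1+\lVert\sigma z-v\rVert_1\big)\ge\E\lVert\sigma z\rVert_1=\sqrt{2/\pi}\,n\sigma,
\end{align*}
with equality at $v=0$. Thus $\E_{\theta_j}\lVert y-c\rVert_1\ge\sqrt{2/\pi}\,n\sigma_j$ for $j=0,1$, with equality for the parameter of smaller variance that defines $c$. Consequently,
\begin{align}
\E_{\theta_1}S-\E_{\theta_0}S\ge\lVert a\rVert_2^2+\sqrt{2/\pi}\,nb^2\ge 3nr^2/4.
\label{eqn:gap}
\end{align}
By the Cauchy--Schwarz inequality, $S$ is $\sqrt{2n}\,r$-Lipschitz for $\lVert\cdot\rVert_2$. Hence, if $d(\theta,\theta_1)\le\epsilon/3\le r/3$, then \eqref{eqn:metric} yields
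\begin{align}
|\E_\theta S-\E_{\theta_1}S|\le\E|S(\mu+\sigma z)-S(\mu_1+\sigma_1z)|\le\sqrt2\,nr\,d(\theta,\theta_1)\le nr^2/2.
\label{eqn:stable}
\end{align}
So $\E_\theta S\ge\E_{\theta_0}S+nr^2/4$ throughout the ball. Each type of error therefore requires $S$ to deviate from its mean by at least $nr^2/8$ in one specified direction.

{\it The tails of $S$.} For any $\theta$, let $y$ and $y'$ be independent with law $P_\theta$. Since $f_i(y_i)-f_i(y_i')$ is symmetric, Jensen's inequality gives, for every $\lambda\in\mathbb R$,
\begin{align}
\E e^{\lambda[f_i(y_i)-\E f_i(y_i)]}
\le\E\cosh\big(\lambda[f_i(y_i)-f_i(y_i')]\big)
\le\E\cosh\big(\lambda L_i[y_i-y_i']\big)=e^{\lambda^2\sigma^2L_i^2}.
\label{eqn:mgf}
\end{align}
Multiplying over $i$, we get $\E_\theta e^{\lambda(S-\E_\theta S)}\le e^{2\lambda^2\sigma^2nr^2}$. Markov's inequality with $\lambda=\pm1/(32\sigma^2)$ then shows that, for either sign,
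\begin{align}
P_\theta\{\pm(S-\E_\theta S)\ge nr^2/8\}\le e^{-nr^2/(512\sigma^2)}.
\label{eqn:tail}
\end{align}
Finally, since $\epsilon\le r$ and $\epsilon\le\sigma_0$, both $\theta=\theta_0$ and every $\theta$ in the ball satisfy
\begin{align}
\frac\sigma r\le\frac{\sigma_0+4r/3}{r}\le\frac{7\sigma_0}{3\epsilon}.
\label{eqn:scale}
\end{align}
As $512\,(7/3)^2<3000$, substituting \eqref{eqn:scale} into \eqref{eqn:tail} proves both bounds.
\end{proof}

The proof in \citet{jeong2025} bounds eight error probabilities, using chi-squared tail inequalities, the monotonicity of the noncentral chi-squared family, normal tails, and sub-Gaussian concentration. Two features of the argument above reduce this to the single bound \eqref{eqn:tail}. First, with the center $c$ taken from the less dispersed hypothesis, the difference between $\mu_0$ and $\mu_1$ can only help the $L_1$-term. The two contributions in \eqref{eqn:gap} then add up, so there is no need to know which is larger. Second, the threshold is set by the actual distance $r$. By \eqref{eqn:scale}, an alternative with a large variance is also far enough away to compensate for it, and needs no test of its own. The symmetrization in \eqref{eqn:mgf} is a standard device; see, for example, \citet{kontorovich2014} or \citet[Chapter~2]{wainwright2019}.

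The remaining steps are the usual ones of \citet{ggv2000} and \citet{gv2007}, also followed by \citet{jeong2025}. We include them to give complete proofs of his Theorems~2 and~3. Let $N(\epsilon,\Theta,d)$ be the least number of $d$-balls of radius $\epsilon$ needed to cover $\Theta$. For a positive sequence $\epsilon_n$, set $s_n=n\epsilon_n^2/\sigma_0^2$.

\begin{theorem}[Global test]
\label{thm:global}
Assume that $\epsilon_n/\sigma_0\to0$ and $s_n\to\infty$. Let $\Theta_n\subset\mathbb R^n\times(0,\infty)$ satisfy $N(\epsilon_n,\Theta_n,d)\le e^{Ds_n}$ for a constant $D>0$. If $M>\max\{\sqrt{D/K},6\}$, then there are tests $\varphi_n^*$ with values in $\{0,1\}$ for which
\begin{align*}
\E_{\theta_0}\varphi_n^*\to0,\qquad
\sup_{\theta\in\Theta_n:\,d(\theta,\theta_0)\ge M\epsilon_n}\E_\theta(1-\varphi_n^*)\le e^{-KM^2s_n}.
\end{align*}
\end{theorem}

\begin{proof}
For the finitely many $n$ with $M\epsilon_n>\sigma_0$, take $\varphi_n^*=1$. For the other $n$, cover $\Theta_n$ by at most $e^{Ds_n}$ balls of radius $\epsilon_n$. Let $A_n=\{\theta\in\Theta_n:d(\theta,\theta_0)\ge M\epsilon_n\}$, and select a point of $A_n$ in each ball that meets it. Every point of $A_n$ is within $2\epsilon_n\le M\epsilon_n/3$ of a selected point. Apply Theorem~\ref{thm:local} with $\epsilon=M\epsilon_n$ at each selected point, and let $\varphi_n^*$ reject when any of these tests rejects. Its type-II error on $A_n$ is at most $e^{-KM^2s_n}$, and its type-I error is at most $e^{(D-KM^2)s_n}\to0$.
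\end{proof}

Combining this test with a lower bound for the marginal likelihood gives the contraction rate under a prior $\Pi$.

\begin{theorem}[Posterior contraction]
\label{thm:cont}
Assume that $\epsilon_n/\sigma_0\to0$ and $s_n\to\infty$, and put
$U_n=\{\theta:\lVert\mu-\mu_0\rVert_2^2\le n\epsilon_n^2,\ |\sigma^2-\sigma_0^2|\le\sigma_0\epsilon_n\}$.
Suppose that there are sets $\Theta_n$ and constants $C,D>0$ and $E>C+3$ such that, for all large $n$,
\begin{align}
\Pi(U_n)\ge e^{-Cs_n},\qquad N(\epsilon_n,\Theta_n,d)\le e^{Ds_n},\qquad\Pi(\Theta_n^c)\le e^{-Es_n}.
\label{eqn:cond}
\end{align}
Then $\E_{\theta_0}\Pi\{d(\theta,\theta_0)\ge M\epsilon_n\mid y\}\to0$ for every $M>0$ with $KM^2>\max\{D,C+3\}$.
\end{theorem}

\begin{proof}
Take $n$ so large that \eqref{eqn:cond} holds and $\epsilon_n/\sigma_0\le1/2$. With $y=\mu_0+\sigma_0z$, $\rho=\sigma_0^2/\sigma^2$, and $h=(\mu-\mu_0)/\sigma_0$, the log-likelihood ratio is
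\begin{align*}
\ell_\theta=\log\frac{p_\theta}{p_{\theta_0}}(y)=\frac n2\log\rho-\frac\rho2\lVert z-h\rVert_2^2+\frac12\lVert z\rVert_2^2.
\end{align*}
On $U_n$ we have $\rho\le2$, $n(1-1/\rho)^2\le s_n$, and $\lVert h\rVert_2^2\le s_n$. Moreover, $-\log\rho\le1/\rho-1$ implies $\rho-1-\log\rho\le\rho(1-1/\rho)^2$. Hence, for $\theta\in U_n$,
\begin{align*}
-\E\ell_\theta&=\frac n2(\rho-1-\log\rho)+\frac\rho2\lVert h\rVert_2^2\le2s_n,\\
\operatorname{Var}\ell_\theta&=\frac n2(\rho-1)^2+\rho^2\lVert h\rVert_2^2\le6s_n.
\end{align*}
By Fubini's theorem and convexity, the average $\bar\ell=\Pi(U_n)^{-1}\int_{U_n}\ell_\theta\,d\Pi$ obeys the same two bounds. The inequalities of Jensen and Chebyshev now give
$\int e^{\ell_\theta}d\Pi\ge\Pi(U_n)e^{\bar\ell}\ge e^{-(C+3)s_n}$
outside an event of probability at most $6/s_n$.

The condition on $M$ forces $M>6$, so Theorem~\ref{thm:global} supplies a test $\varphi_n^*$. For $B_n=\{\theta:d(\theta,\theta_0)\ge M\epsilon_n\}$, Bayes' formula and Fubini's theorem yield
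\begin{align*}
\E_{\theta_0}\Pi(B_n\mid y)
&\le\E_{\theta_0}\varphi_n^*+\frac6{s_n}+e^{(C+3)s_n}\int_{B_n}\E_\theta(1-\varphi_n^*)\,d\Pi(\theta)\\
&\le\E_{\theta_0}\varphi_n^*+\frac6{s_n}+e^{(C+3)s_n}\big(e^{-KM^2s_n}+e^{-Es_n}\big)\to0.\qedhere
\end{align*}
\end{proof}

\section{Application}
\label{sec:app}

\subsection{Independent priors for the mean and variance}

The regression examples of \citet{jeong2025} use the general theory through his Theorem~4, which separates the conditions on $\mu$ from those on $\sigma^2$. We recover it from Theorem~\ref{thm:cont}, using a product sieve as he does.

\begin{theorem}[Posterior contraction; independent priors]
\label{thm:indep}
Let $B,L,\bar C,\bar D>0$ and $\bar E>\bar C+2B+8$ be constants, and assume that $\sigma_0^2>n^{-B}$, $\epsilon_n/\sigma_0\to0$, and $s_n\ge\log n$. Let $\mu$ and $\sigma^2$ be independent under $\Pi$. Suppose that $\Pi\{\sigma^2>t\}=O(t^{-1})$ as $t\to\infty$, and that $\sigma^2$ has an $L$-Lipschitz prior density $g$ on $(0,\infty)$ with $g(\sigma_0^2)\ge2L\sigma_0\epsilon_n$. If there are sets $\mathcal M_n\subset\mathbb R^n$ with
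\begin{align*}
\Pi\{\lVert\mu-\mu_0\rVert_2^2\le n\epsilon_n^2\}&\ge e^{-\bar Cs_n},\\
N(\sqrt n\epsilon_n,\mathcal M_n,\lVert\cdot\rVert_2)&\le e^{\bar Ds_n},\\
\Pi\{\mu\notin\mathcal M_n\}&\le e^{-\bar Es_n},
\end{align*}
then $\E_{\theta_0}\Pi\{d(\theta,\theta_0)\ge M\epsilon_n\mid y\}\to0$ for some constant $M>0$.
\end{theorem}

\begin{proof}
Let $n$ be large. Then $\epsilon_n<\sigma_0$ and $\epsilon_n^2\ge n^{-B-1}$. Since $g\ge L\sigma_0\epsilon_n$ within distance $\sigma_0\epsilon_n$ of $\sigma_0^2$, independence gives
\begin{align*}
\Pi(U_n)\ge2L\sigma_0^2\epsilon_n^2e^{-\bar Cs_n}\ge2Ln^{-2B-1}e^{-\bar Cs_n}\ge e^{-(\bar C+2B+2)s_n}.
\end{align*}
For $\Theta_n=\mathcal M_n\times(0,e^{\bar Es_n}]$, we have
\begin{align*}
N(\sqrt2\epsilon_n,\Theta_n,d)&\le e^{\bar Ds_n}(1+e^{\bar Es_n}/\epsilon_n)\le e^{O(s_n)},\\
\Pi(\Theta_n^c)&\le e^{-\bar Es_n}+O(e^{-2\bar Es_n})\le2e^{-\bar Es_n}.
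\end{align*}
Replacing $\epsilon_n$ by $\sqrt2\epsilon_n$ enlarges $U_n$ and doubles $s_n$. Thus \eqref{eqn:cond} holds at the rate $\sqrt2\epsilon_n$ with $C=\bar C/2+B+1$, some $D>0$, and any $E\in(C+3,\bar E/2)$. Theorem~\ref{thm:cont} completes the proof.
\end{proof}

\subsection{Symmetric sub-Gaussian errors}

The proof of Theorem~\ref{thm:local} makes no use of the likelihood, so it carries over to other error distributions. Let $P_\theta$ now be the law of $\mu+\sigma z$, where the $z_i$ are independent, identically distributed, and symmetric. Assume that $\E z_1^2=1$ and that $\E e^{\lambda z_1}\le e^{\nu\lambda^2/2}$ for all $\lambda\in\mathbb R$, and put $\kappa=\E|z_1|\in(0,1]$.

Keep the statistic $S$ and the assumptions $\epsilon\le\sigma_0$ and $r\ge\epsilon$. The gap in \eqref{eqn:gap} is now at least $\kappa nr^2$. On the ball $d(\theta,\theta_1)\le\kappa\epsilon/3$, the bound in \eqref{eqn:stable} becomes $\kappa nr^2/2$. The exponent in \eqref{eqn:mgf} is multiplied by $\nu$. If we reject when $S>\E_{\theta_0}S+\kappa nr^2/4$, then Markov's inequality with $\lambda=\pm\kappa/(16\nu\sigma^2)$, followed by \eqref{eqn:scale}, bounds the error at $\theta_0$ and at every point of this ball by
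\begin{align*}
\exp\Big(-\frac{\kappa^2nr^2}{128\nu\sigma^2}\Big)\le\exp\Big(-\frac{\kappa^2n\epsilon^2}{700\nu\sigma_0^2}\Big).
\end{align*}

\section{Discussion}
\label{sec:disc}

The coupling in \eqref{eqn:metric} is optimal, so $\sqrt n\,d$ is the quadratic Wasserstein distance between the two Gaussian laws \citep{dowson1982}. Our proofs do not need this fact, but it explains why a Lipschitz statistic suits the problem: its mean changes little over a Wasserstein ball. \citet{baraud2021} built robust tests on this principle for the first Wasserstein distance between laws on $[0,1]$. In the model \eqref{eqn:model}, the explicit statistic $S$ attains a fixed fraction of the largest mean gap that its Lipschitz constant allows. Because it is also a sum of independent terms, its tails follow from a one-dimensional calculation.

\end{document}
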